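\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{charter}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}

\newcommand{\ncgmf}{\textsc{nc-gmf}}
\newcommand{\ftp}{\textsc{ftp}}
\newcommand{\RBF}{\textsc{rbf}}
\newcommand{\MRBF}{\textsc{mrbf}}
\newcommand{\ARBF}{\textsc{arbf}}
\newcommand{\IBF}{\textsc{ibf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\title{A Polynomial FTP Schedulability Test with Nearly Optimal Additive Pessimism for Non-Cyclic Generalized Multiframe Tasks of Bounded Utilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
This paper studies how accurate an efficient schedulability test can be for Non-Cyclic Generalized Multiframe (\ncgmf) tasks, on a preemptive uniprocessor with Fixed Task Priorities (\ftp). The model is due to Moyo et al.~\cite{moyo}. Under EDF and with bounded utilization, even the more general digraph model has an exact pseudo-polynomial test~\cite{digraph}. For \ftp, Berten and Goossens~\cite{BG} gave a sufficient pseudo-polynomial test, which replaces each task by its Maximum Request Bound Function (\MRBF). They asked for a polynomial test and for a bound on the pessimism. Stigge and Yi then showed that exact \ftp{} analysis is strongly coNP-hard for cyclic multiframe tasks~\cite{SY12}, and gave an exact algorithm for digraph tasks which is exponential in the worst case~\cite{SY13}. Guan et al.~\cite{guan} proved that, for digraph tasks, the \MRBF{} test has speedup factor $2$, and that the factor of the finer Interference Bound Function (\IBF) test tends to $2$ as the number of tasks grows. We know of no better published guarantee.

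Formally, an \ncgmf{} task $\tau_j$ has $N_j$ configurations $(C_j^k,D_j^k,T_j^k)$, made of positive integers. A job in configuration $k$ needs $C_j^k$ units of execution within $D_j^k$ time units of its release. The next job of the task comes at least $T_j^k$ time units later, in any configuration. We analyze one configuration, with execution requirement $C$ and deadline $D$, of a task whose deadlines do not exceed its separations. The tasks of higher priority are $\tau_1,\dots,\tau_M$, and for them we write
$$
U_j\equals\max_k \frac{C_j^k}{T_j^k},\quad U\equals\sum_j U_j,\quad C_j^{\max}\equals\max_k C_j^k,\quad S\equals\sum_j C_j^{\max},\quad c\equals\max_j C_j^{\max}.
$$
The utilization is \emph{bounded} if $U\le U_0$ for a constant $U_0\in(0,1)$.

Let $\beta$ be the processor time that $\tau_1,\dots,\tau_M$ are sure to leave free in a window of length $D$. The exact schedulability condition is $C\le\beta$. A sufficient test computes a number $\widehat\beta\le\beta$ and accepts when $C\le\widehat\beta$. Its \emph{pessimism} is $\beta-\widehat\beta$, the execution time that a designer gives up by trusting the test. This measure involves no faster processor. Its natural unit is $c$, the size of one largest job.

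\medskip
\noindent\textbf{This research.} We determine the exponent of $M$ in the least pessimism that an efficient test can guarantee. For bounded utilization we prove three results.
\begin{itemize}
\item[(i)] There is a \emph{polynomial} sufficient test with pessimism $O(M^{1/4}c)$ (Theorem~\ref{thm:main}).
\item[(ii)] The worst-case pessimism of the \MRBF{} and \IBF{} tests is $\Theta(Mc)$ (Theorem~\ref{thm:gap}).
\item[(iii)] Unless $\mathrm{P}=\mathrm{NP}$, no test, \emph{even a pseudo-polynomial one}, has pessimism at most $M^{1/4-\varepsilon}c$, for any fixed $\varepsilon>0$. This holds with at most two configurations per task (Theorem~\ref{thm:hard}).
\end{itemize}
If $U$ may approach $1$, the exponent becomes $1/2$. Our test is then pseudo-polynomial and has pessimism $O(c\sqrt{M\log(M+D)})$, and no pseudo-polynomial test achieves $M^{1/2-\varepsilon}c$ unless $\mathrm{P}=\mathrm{NP}$.

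The \MRBF{} test looks for one instant that is good for all scenarios. Ours looks for a probability distribution on instants. We analyze it with discrepancy theory, as Rothvo\ss{}~\cite{rothvoss} did for the linear program of bin packing. The tools are the partial coloring theorem of Lovett and Meka~\cite{LM} and the halving argument of Lov\'asz, Spencer and Vesztergombi~\cite{LSV}. The exponent $1/4$ also governs the discrepancy of arithmetic progressions, and our Fourier and chaining arguments are in the spirit of Roth~\cite{roth} and of Matou\v{s}ek and Spencer~\cite{MS}. Amplifying a hardness gap through orthogonality is an idea of Charikar, Newman and Nikolov~\cite{CNN}.

\section{Critical Window}

By the critical instant theorem of~\cite{BG}, we may assume that all tasks start at time $0$ and release their jobs as early as they can. Only the configurations remain to be chosen.

\begin{definition}
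A \emph{scenario} $\sigma_j$ of $\tau_j$ is a sequence of configurations, released in this way. Its \emph{request bound function} $\RBF_{\sigma_j}(t)$ is the execution requirement released strictly before $t$. A \emph{profile} $\sigma=(\sigma_1,\dots,\sigma_M)$ has one scenario per task. We set
$$
G_\sigma(t)\equals t-\sum_j\RBF_{\sigma_j}(t),\qquad \beta\equals\min_\sigma\ \max_{0\le t\le D}G_\sigma(t).
$$
\end{definition}

The task under analysis meets all its deadlines if and only if $C\le\beta$ for each of its configurations~\cite{BG,SY13}. The maximum over $t$ is reached at an integer, so $\beta$ is an integer. With $\MRBF_j(t)\equals\max_{\sigma_j}\RBF_{\sigma_j}(t)$, the test of~\cite{BG} uses the lower bound
$$
\beta_{\MRBF}\equals\max_{0\le t\le D}\Big(t-\sum_j\MRBF_j(t)\Big).
$$

We need the two linear bounds of~\cite{BG}, in the following form.

\begin{property}\label{prop:strip}
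For every scenario and all $0\le t'\le t$,
$$\RBF_{\sigma_j}(t)-\RBF_{\sigma_j}(t')\le U_j(t-t')+C_j^{\max}.$$
The \emph{steady} scenario, which repeats a configuration of utilization $U_j$, has $\RBF_{\sigma_j}(t)\ge U_jt$.
\end{property}

\begin{proof}
Except for the last one, the jobs released in $[t',t)$ have total separation at most $t-t'$. In the steady scenario, $\RBF_{\sigma_j}(t)$ is $U_j$ times the first release time at or after $t$.
\end{proof}

In particular $\beta=0$ if $U\ge1$. From now on $U<1$ and $M\ge1$. We next show that only the instants close to $D$ matter.

\begin{definition}
Let $w\equals\min\{D,\,S/(1-U)\}$ and $V\equals(w+S)/c$. The \emph{critical window} is $[D-w,D]$. The set $I$ consists of $D$ and of the points $D-w+ic$, $i=0,1,\dots$, that lie in this window.
\end{definition}

Notice that $1\le S/c\le\min\{M,V\}$, that $|I|\le 2V$, and that
\begin{equation}\label{eq:V}
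V\le\min\{2M/(1-U),\ M+D/c\}.
\end{equation}

\begin{property}\label{prop:window}
For each $t\in[0,D]$ there is $t'\in I$ such that $G_\sigma(t')\ge G_\sigma(t)-c$ for all $\sigma$.
\end{property}

\begin{proof}
If $t<D-w$, then $w=S/(1-U)$, and Property~\ref{prop:strip} gives $G_\sigma(D)-G_\sigma(t)\ge(1-U)(D-t)-S\ge0$. Otherwise take $t'\in I\cap[t-c,t]$.
\end{proof}

\section{Schedulability Test}

\subsection{Averaged Request Bound Function}

\begin{definition}
Let $\mu$ be a probability distribution on finitely many instants of $[0,D]$. The \emph{Averaged Request Bound Function} of $\tau_j$, and the resulting bound, are
$$
\ARBF_j(\mu)\equals\max_{\sigma_j}\ \E_{t\sim\mu}\,\RBF_{\sigma_j}(t),\qquad
\beta_\mu\equals\E_{t\sim\mu}\,t-\sum_j\ARBF_j(\mu).
$$
\end{definition}

\begin{theorem}\label{thm:safe}
For every $\mu$, we have $\beta_\mu=\min_\sigma\E_{t\sim\mu}\,G_\sigma(t)\le\beta$.
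\end{theorem}

\begin{proof}
The equality holds because the tasks choose their scenarios independently. The inequality holds because an average is at most a maximum.
\end{proof}

Each task is still treated separately, and the \MRBF{} test is the case where $\mu$ is a single point. Consider the example of pessimism in~\cite{BG}. It has $C=1$, $D=3$, and one interfering task with $(C_1^1,T_1^1)=(1,2)$ and $(C_1^2,T_1^2)=(2,5)$. There $\beta_{\MRBF}=0$. With $\mu$ uniform on $\{2,3\}$ we get $\ARBF_1(\mu)=2$ and $\beta_\mu=1/2$. As $\beta$ is an integer, this proves $\beta\ge C$.

\subsection{Pessimism}\label{sect:pessimism}

We show that some $\beta_\mu$ is close to $\beta$. By duality, if all $\beta_\mu$ are small, then some random profile keeps $G_\sigma$ small in expectation. We have to round it to an actual profile. The constants hidden in $O(\cdot)$ in this section are absolute.

\begin{theorem}[From {\cite[Theorem 4]{LM}}]\label{thm:LM}
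Let $x\in[-1,1]^n$. Let $v_1,\dots,v_r\in\mathbb{R}^n$ be vectors with thresholds $\lambda_1,\dots,\lambda_r\ge0$ such that $\sum_i e^{-\lambda_i^2/16}\le n/16$. Then some $x'\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle x'-x,v_i\rangle|\le\lambda_i\|v_i\|_2$ for all $i$.
\end{theorem}

In~\cite{LM} these coordinates are only arbitrarily close to $\pm1$, and the form above follows by compactness. For a function $f$ on $I$, let $\var(f)$ be the sum of $|f(t)-f(t')|$ over consecutive points $t,t'$ of $I$.

\begin{property}\label{prop:signs}
Let $W,L\ge1$. For $i=1,\dots,m$ let $f_i,g_{i,1},\dots,g_{i,L}$ map $I$ to $[-1,1]$. Assume that $\sum_i\var(f_i)\le W$, that $\sum_i\var(g_{i,l})\le W$ for each $l$, and that every $\var(g_{i,l})\le2$. Then there are signs $x_i=\pm1$ such that, for all $t$ and $l$,
\begin{align*}
\Big|\sum_i x_if_i(t)\Big|&=O\Big(\min\big\{W^{1/4},\sqrt{m\log(2|I|)}\big\}\Big),\\
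\Big|\sum_i x_ig_{i,l}(t)\Big|&=O\big(L\log(2\min\{m,W\})\big).
\end{align*}
\end{property}

\begin{proof}
Start from $x=0$. In each round, apply Theorem~\ref{thm:LM} to the $n$ coordinates that are not yet $\pm1$, so that $n$ at least halves. Write $f(t)$ and $g_l(t)$ for the vectors of values of these $n$ items. The \emph{error} of the round on a vector $v$ is $|\langle x'-x,v\rangle|$. It is always at most $2\|v\|_1$.

We use the following remark. If a family of functions has total variation at most $\Theta$, then for each integer $q\ge1$ it has a \emph{$q$-net}: a set of at most $q$ points of $I$ such that the vector of values at any $t$ is within $\ell_1$-distance $\Theta/q$ of the vector at one of them. Indeed, map each $t$ to the variation accumulated up to $t$, cut $[0,\Theta]$ into $q$ equal parts, and keep one point for each part that is hit.

\emph{The functions $g$.} If $n<64L$ we impose nothing, and these rounds have total error $O(L)$. Otherwise, for each $l$, we give threshold $0$ to the vectors $g_l(t)$ for $t$ in a $\lfloor n/(64L)\rfloor$-net. This contributes at most $n/64$ to the sum in Theorem~\ref{thm:LM}. The total variation is at most $\min\{2n,W\}$, so the error on any $g_l(t)$ is $O(L\min\{1,W/n\})$. Summing over the rounds gives the claim.

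\emph{The functions $f$.} We use one of two constructions throughout, according to which term of the minimum is smaller. Each contributes at most $n/32$ to the sum in Theorem~\ref{thm:LM}. For the second term, give threshold $4\sqrt{\ln(32|I|)}$ to every $f(t)$. The error of a round is $O(\sqrt{n\log(2|I|)})$, and these errors sum geometrically.

For the first term, impose nothing if $n<64$, at a total cost of $O(1)$. Otherwise let $q=\lfloor n/64\rfloor$ and let $J_k$ be a $2^kq$-net, for $k=0,1,\dots$. As $I$ is finite, we can stop at a net in which every vector $f(t)$ occurs. For $t\in J_0$, give threshold $0$ to $f(t)$. For $t\in J_k$ with $k\ge1$, give threshold $4\sqrt{k\ln4}$ to $f(t)-f(t')$, where $f(t')$ is a nearest vector with $t'\in J_{k-1}$. The contribution is at most $q+\sum_{k\ge1}2^kq\,4^{-k}\le n/32$.

A difference of level $k$ has entries of size at most $2$ and $\ell_1$-norm $O(2^{-k}W/n)$. Its squared $\ell_2$-norm is therefore $O(\min\{n,2^{-k}W/n\})$. Every $f(t)$ is a vector of level $0$ plus one difference per level. So the error of the round is
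$$
O\Big(\sum_{k\ge1}\sqrt k\,\min\big\{\sqrt n,\sqrt{2^{-k}W/n}\big\}\Big)=O\Big(\min\big\{\sqrt{W/n},\ n^{1/4}W^{1/8}\big\}\Big),
$$
where the last term comes from $\min\{a,b\}\le a^{3/4}b^{1/4}$. Use $\sqrt{W/n}$ for the rounds with $n\ge\sqrt W$, and $n^{1/4}W^{1/8}$ for the others. Both sums are geometric, and both are $O(W^{1/4})$.
\end{proof}

In the following,
$$\Pi\equals\min\big\{V^{1/4},\sqrt{M\log(2V)}\big\}.$$

\begin{property}\label{prop:round}
For $j=1,\dots,M$, consider a distribution on finitely many \emph{options}. An option consists of a function $f_j:I\to[0,1]$ and of nondecreasing functions $g_{j,1},\dots,g_{j,L}:I\to[0,1]$. Assume that all these functions have variation at most $v_j$, where $\sum_jv_j\le2V$. Then one can choose an option for each $j$ so that, for all $t$ and $l$,
$$
\Big|\sum_j\big(f_j(t)-\E f_j(t)\big)\Big|=O(\Pi),\qquad
\Big|\sum_j\big(g_{j,l}(t)-\E g_{j,l}(t)\big)\Big|=O\big(L\log(2\min\{M,V\})\big).
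$$
\end{property}

\begin{proof}
We follow~\cite{LSV}. There are finitely many choices, so by continuity we may assume that each distribution is uniform on a list of $2^h$ options. Pair the entries of each list. Apply Property~\ref{prop:signs} to the differences within the pairs, with $m=2^{h-1}M$ and $W=2^{h+1}V$, and keep from each pair the entry indicated by its sign. The lists now have length $2^{h-1}$, and each sum of expectations has changed by $2^{-h}$ times the corresponding signed sum. This change is $O(2^{-h/2}\Pi)$ for $f$, and $O(h2^{-h}L\log(2\min\{M,V\}))$ for $g$. Repeat until $h=0$. Both series converge.
\end{proof}

We cannot apply this directly to request bound functions, because two scenarios of one task may differ by much more than $c$. We deal with large differences by moving a few tasks to their steady scenarios.

\begin{theorem}\label{thm:pess}
Some distribution $\mu$ on $I$ satisfies $\beta-\beta_\mu=O(c\,\Pi)$.
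\end{theorem}

\begin{proof}
Let $b$ be the largest $\beta_\mu$ over the distributions on $I$. Only finitely many profiles differ on $[0,D]$. By Theorem~\ref{thm:safe} and the minimax theorem, there is a random profile with $\E G_\sigma(t)\le b$ for all $t\in I$. The steady profile shows that $b\le(1-U)D$.

\emph{Loss and surplus.} For a scenario of $\tau_j$, define its \emph{loss} and its \emph{surplus} by
$$
\ell_j(t)\equals\sup_{0\le t'\le t}\big(U_jt'-\RBF_{\sigma_j}(t')\big),\qquad s_j(t)\equals\RBF_{\sigma_j}(t)-U_jt+\ell_j(t).
$$
Then
\begin{equation}\label{eq:G}
G_\sigma(t)=(1-U)t-\sum_js_j(t)+\sum_j\ell_j(t).
\end{equation}
The loss is nonnegative and nondecreasing, and it grows at rate at most $U_j$. It is zero for the steady scenario. By Property~\ref{prop:strip}, $0\le s_j\le C_j^{\max}$. As $s_j(t)+U_jt$ is nondecreasing, $s_j$ decreases by at most $U_jw$ in total over the critical window. Hence $\var(s_j)$ and $\var(\ell_j)$ are at most $2U_jw+C_j^{\max}$, and these bounds sum to at most $2Vc$.

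\emph{Very large losses.} Take expectations in~\eqref{eq:G} at $t=D$. Since $b\le(1-U)D$, we get $\sum_j\E\ell_j(D)\le S$, and so $\sum_j\Pr[\ell_j(D)>S]\le1$. Replace every scenario with $\ell_j(D)>S$ by the steady one. No loss increases, and the expected total surplus decreases by at most $c$ at any instant. Now all losses on $I$ are at most $S$, and $\E G_\sigma(t)\le b+c$ on $I$.

\emph{Rounding.} Let $L=\max\{1,\lceil\log_2(S/c)\rceil\}$. Apply Property~\ref{prop:round} to
$$f_j=s_j/c,\qquad g_{j,l}=\min\{1,\ \ell_j/(2^lc)\}\quad(l=1,\dots,L).$$
We obtain one profile. Its total surplus is within $O(c\,\Pi)$ of the expected one. Each $\sum_jg_{j,l}$ is within $p$ of its expectation, for a positive integer $p=O(\log^2(2\min\{M,V\}))$.

\emph{Repair.} For each $l=2,\dots,L$, mark the $2p$ tasks of this profile whose loss exceeds $2^{l-1}c$ earliest in $I$. If fewer tasks ever exceed that value on $I$, mark all that do. Give every marked task its steady scenario. This reduces the total surplus by at most $2pLc$.

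To bound the remaining loss, fix $t\in I$. Let $l\in\{1,\dots,L\}$ be the least index such that all unmarked tasks have $\ell_j(t)\le2^lc$. With the values $g_{j,l}(t)$ taken before the repair,
$$
\sum_{j\text{ unmarked}}\ell_j(t)=2^lc\Big(\sum_jg_{j,l}(t)-\sum_{j\text{ marked}}g_{j,l}(t)\Big)\le\sum_j\E\ell_j(t)+2^lc\Big(p-\sum_{j\text{ marked}}g_{j,l}(t)\Big).
$$
If $l=1$, the last term is at most $2pc$. If $l\ge2$, some unmarked task has a loss above $2^{l-1}c$ at time $t$. Then so did $2p$ marked tasks. Each of them has $g_{j,l}(t)\ge1/2$, so the last term is at most $0$.

By~\eqref{eq:G}, the repaired profile satisfies $G_\sigma(t)\le b+O(c\,\Pi+cpL)$ on $I$. Moreover $pL=O(\log^3(2\min\{M,V\}))=O(\Pi)$. Property~\ref{prop:window} now gives $\beta\le b+O(c\,\Pi)$.
\end{proof}

\subsection{Algorithm}

The rounding above serves only in the analysis. The test itself is a linear program. To make it polynomial, we must handle the interval before the critical window, which may contain exponentially many jobs. Let
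$$K_j(t)\equals\max\Big\{\sum_kx_kC_j^k\ :\ \sum_kx_kT_j^k\le t,\ x_k\in\mathbb{N}\Big\}.$$
We call the two sums the \emph{work} and the \emph{length} of $x$. Approximation schemes for this knapsack problem have an error relative to $K_j(t)$. We need an error relative to one job.

\begin{property}\label{prop:knap}
Given rationals $t\ge0$ and $\eta\in(0,1)$, we can find a vector $x\in\mathbb{N}^{N_j}$ of length at most $t$ and work at least $K_j(t)-\eta c$, in time polynomial in the input size and $1/\eta$.
\end{property}

\begin{proof}
We omit the index $j$. Let $x^*$ be optimal, and let $b$ maximize $x_b^*C^b$. The algorithm tries every $b$ and both cases below, and returns the best vector found. Put $Q=\lceil2N/\eta\rceil$. By Dirichlet's approximation theorem, for each $k\ne b$ there are integers $1\le q_k\le Q$ and $n_k\ge0$ with $|q_kC^k-n_kC^b|\le c/Q$. We find them by enumeration.

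If $x_b^*<\sum_kn_k$, then $K(t)\le Nx_b^*C^b\le N^2(Q+1)c$. The scheme of Ibarra and Kim~\cite{IK}, with relative error $\eta/(N^2(Q+1))$, is then enough.

Otherwise, divide each $x^*_k$ ($k\ne b$) by $q_k$, with quotient $y_k$ and remainder $r_k$, and set $r_b=0$. With $e_k$ the unit vectors, $x^*$ has the form
\begin{equation}\label{eq:x}
x=r+ze_b+\sum_{k\ne b}y_k(q_ke_k-n_ke_b),\qquad z\in\mathbb{Z}.
\end{equation}
For each possible remainder $r_k$, round $r_kC^k$ down to a multiple of $\eta c/(2N)$. The rounded total takes $O(N^2Q/\eta)$ values, and dynamic programming finds a shortest remainder vector for each of them. One of these vectors is no longer than the true remainder vector and has at most $\eta c/2$ less work.

For each vector $r$ in this list, maximize the work of~\eqref{eq:x} over integer $z$ and \emph{real} $y_k\ge0$, subject to length at most $t$ and $x_b\ge\sum_kn_k$. This program has one integer variable, so it is solved in polynomial time~\cite{lenstra}. For some $r$ its value is at least $K(t)-\eta c/2$. Finally round each $y_k$ up or down, whichever does not increase the length. All coordinates remain nonnegative, and the work changes by at most $Nc/Q\le\eta c/2$.
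\end{proof}

Write $I=\{t_0<\dots<t_n\}$, and let $\delta=c/(2n+2)$ and $\eta=1/(M(n+1))$. The \emph{grid} consists of the nonnegative multiples of $\delta$ in $[t_0-c,D]$. We describe $\tau_j$ by an acyclic graph $\Gamma_j$. Its $O(N_jV^2)$ nodes are $0$, $\infty$, the grid points, and the nonnegative numbers $a-T_j^k$ with $a$ in the grid. Each arc carries a work and a date:
\begin{itemize}
\item for finite nodes $a<a'$, a \emph{bulk arc} from $a$ to $a'$ has date $a'$, and its work is that found by Property~\ref{prop:knap} for $t=a'-a$;
\item for a finite node $a$ and a node $a'\ge a+T_j^k$, a \emph{job arc} from $a$ to $a'$ has date $a$ and work $C_j^k$.
\end{itemize}
For a path $P$ starting at $0$, let $r_P(t)$ be the work on its arcs dated strictly before $t$.

\begin{property}\label{prop:graph}
(a) For each path $P$, some scenario has $\RBF_{\sigma_j}\ge r_P$. (b) For each scenario, some path has $r_P(t)\ge\RBF_{\sigma_j}(t-c)-c/M$ for all $t\in I$.
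\end{property}

\begin{proof}
(a) Release the jobs of each arc consecutively, starting at its tail. This respects the separations, and no job comes after the date of its arc. Removing the gaps only moves jobs earlier.

(b) Let block $0$ contain the jobs released before $t_0-c$. For $i\ge1$, let block $i$ contain those released in $[t_{i-1}-c,t_i-c)$. We represent each nonempty block by a bulk arc for all its jobs but the last, followed by a job arc for the last. A bulk arc of length zero is omitted. We ensure that the arcs of block $i$ are dated before $t_i$. We also ensure that, if a nonempty block follows, they end at most $(2i+2)\delta$ after its first release, and not before it.

Suppose that block $0$ is nonempty, and that its last job has release time $x$ and configuration $k$. If a nonempty block follows, then $t_0-c\le x+T_j^k<D-c$. Let $a$ be the first grid point at or after $x+T_j^k$, and use the path $0\to a-T_j^k\to a$. If none follows, go from $0$ to the first grid point and then to $\infty$. In both cases the middle node lies in $[x,t_0)$.

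Now let block $i\ge1$ have its first and last releases at $a$ and $a+x$, the last in configuration $k$. The path stands at some $a'\in[a,a+2i\delta]$. Take the bulk arc to the first multiple $a''$ of $\delta$ at or after $a'+x$. It is a grid point, and $a''<t_i-c+(2i+1)\delta<t_i$. If no nonempty block follows, take the job arc to $\infty$. Otherwise take it to the first multiple of $\delta$ at or after $a''+T_j^k$. This point is less than $(2i+2)\delta\le c$ after the next release, which precedes $D-c$, so it is in the grid.

There are at most $n+1$ bulk arcs, and each loses at most $\eta c$ of work.
\end{proof}

\begin{algorithm}[ht]
\caption{Computing $\widehat\beta$}\label{alg}
\KwData{$\tau_1,\dots,\tau_M$ with $U<1$, and $D$}
Build $I$ and $\Gamma_1,\dots,\Gamma_M$\;
$\widetilde\beta\gets$ the maximum of $\sum_{t\in I}t\,\mu(t)-\sum_jy_j(0)$, where $\mu$ is a distribution on $I$, $y_j\ge0$ is a function on the nodes of $\Gamma_j$, and each arc $a\to a'$ of $\Gamma_j$ with work $v$ and date $d$ satisfies $y_j(a)\ge y_j(a')+v\sum_{t>d}\mu(t)$\;
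\Return $\widehat\beta=\widetilde\beta-2c$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For $U<1$, Algorithm~\ref{alg} runs in time polynomial in the input size and $V$. It returns $\widehat\beta\le\sup_\mu\beta_\mu\le\beta$, and
$$
\beta-\widehat\beta=O\Big(c\,\min\Big\{\Big(\frac{M}{1-U}\Big)^{1/4},\ \sqrt{M\log(M+D)}\Big\}\Big).
$$
The test is thus always pseudo-polynomial. For bounded utilization it is polynomial, with pessimism $O(M^{1/4}c)$.
\end{theorem}

\begin{proof}
The running time follows from Property~\ref{prop:knap} and the size of the graphs. For fixed $\mu$, the least feasible $y_j(0)$ is the longest path value $\max_P\E_{t\sim\mu}\,r_P(t)$. By Property~\ref{prop:graph}(a), this is at most $\ARBF_j(\mu)$. So $\widetilde\beta\ge\beta_\mu$ for every $\mu$ on $I$, and the bound on the pessimism follows from Theorem~\ref{thm:pess} and~\eqref{eq:V}.

Conversely, draw $t$ from the optimal $\mu$, and let $\mu'$ be the distribution of $\max\{0,t-c\}$. By Property~\ref{prop:graph}(b), $\ARBF_j(\mu')\le y_j(0)+c/M$. Hence $\widehat\beta=\widetilde\beta-2c\le\beta_{\mu'}\le\beta$.
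\end{proof}

\section{Bounding the Pessimism from Below}

\subsection{Sawtooth Patterns}

A task with two almost identical configurations is almost periodic over a short interval. Over a long interval, however, it can drift to any phase. We use this to encode the problem of choosing the phases of sawtooth functions, which inventory theory calls staggering and which is known to be NP-hard~\cite{GSS}. Let $e(x)=e^{2\pi\mathrm{i}x}$ and $\psi(x)\equals\lceil x\rceil-x-\frac12$. The Fourier series of $\psi$ is $\sum_{m\ne0}e(mx)/(2\pi\mathrm{i}m)$.

\begin{definition}
A \emph{pattern} consists of a horizon $H$ and of $K$ sawteeth, with weights $a_j\in\{1,\dots,B\}$ and rational frequencies $f_j>0$. Its total weight is $A=\sum_ja_j$ and its \emph{load} is $u=\sum_ja_jf_j$. For phases $\theta\in\mathbb{R}^K$, let $F_\theta(x)=\sum_ja_j\psi(f_j(x-\theta_j))$. We set
$$
d^-\equals\inf_\theta\sup_{0\le x\le H}\big(-F_\theta(x)\big),\qquad d^+\equals\inf_\theta\sup_{x\in\mathbb{R}}\big(-F_\theta(x)\big).
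$$
\end{definition}

We can \emph{stretch} a pattern to any rational load: divide the frequencies by a factor, multiply $H$ by the same factor, and round $H$ up to an integer. This preserves $d^+$ and does not decrease $d^-$.

\begin{property}\label{prop:embed}
From a pattern with load $u<1$ and integer horizon, we can build tasks $\tau_1,\dots,\tau_M$ with at most two configurations each, a deadline $D$ and a rational $\beta_0$ such that, in a suitable unit of time:
\begin{itemize}
\item[(a)] $K\le M\le K+(1-u)H/B$, \ $c\le2B$, \ and $U<\min\{1,2u\}$;
\item[(b)] $\beta_0+d^--1\le\beta\le\beta_0+d^++3B$;
\item[(c)] $\beta_\mu\le\beta_0+3B$ for every $\mu$, and $\beta_{\MRBF}\le\beta_0-A/2+3B$;
\item[(d)] if $u\le1/6$, then $\tau_1,\dots,\tau_M$ are \ftp-schedulable with deadlines equal to separations.
\end{itemize}
The construction time and the integer values of the parameters are polynomially bounded in $K$, $B$, $H$, $1/u$, $1/(1-u)$, and the numerators and denominators of the $f_j$.
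\end{property}

\begin{proof}
Let $p_j=1/f_j>1$, and let $u_j=a_jf_j$ have denominator $\pi_j$. Put
$$
h=\Big\lceil\frac{A}{1-u}\Big\rceil,\quad\gamma=\frac1{h+H+3},\quad Y=\frac{2\max_j\pi_j}{\gamma},\quad\gamma_j=\frac{\pi_j}{Y},\quad m_j=\Big\lceil\frac{p_j}{\gamma_j}\Big\rceil.
$$
All task parameters will be multiples of $1/Y$, so they become integers when multiplied by $Y$. Let $t^*$ be the least integer that is at least $2H/u$, at least $H+h$, and at least $h+1+p_j+m_j^2\gamma_j$ for all $j$. Let $D=t^*+H$.

Each sawtooth gives a \emph{fast} task. Its two separations are $m_j\gamma_j$ and $(m_j+1)\gamma_j$, which lie in $[p_j,p_j+\gamma]$. Both configurations have utilization exactly $u_j$. The request of this task before $t$ is thus $u_jt+s_j(t)$, where $s_j(t)$ is $u_j$ times the distance from $t$ to the first release at or after $t$. Every multiple of $\gamma_j$ that is at least $m_j^2\gamma_j$ is a sum of separations, hence a possible release time.

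We add $n=\lfloor(1-u)H/B\rfloor$ \emph{slow} tasks with one configuration each. The $i$th has execution requirement $B$ and separation $t^*+\lceil iB/(1-u)\rceil$. Their total utilization is at most $nB/t^*\le u(1-u)/2$, and (a) follows. For (d), replace each task by a sporadic task with its largest execution requirement and its smallest separation. The total utilization is then at most $2U<2/3<\ln2$, so rate-monotonic priorities succeed~\cite{LL}.

For $0<t^*+x\le D$, the slow tasks request $nB+(1-u)\max\{x,0\}-\zeta$ before $t^*+x$, for some $\zeta\in[0,2B]$ depending on $x$. With $\beta_0\equals(1-u)t^*-nB-A/2$, we get
\begin{equation}\label{eq:emb}
G_\sigma(t^*+x)=\beta_0+\frac A2-\sum_{j\text{ fast}}s_j(t^*+x)+(1-u)\min\{x,0\}+\zeta.
\end{equation}
Also $\beta_0\ge A/2$, since $t^*\ge H+h$. So every profile satisfies
\begin{equation}\label{eq:early}
G_\sigma(t)\le\beta_0-A/2+2B\qquad(0\le t<t^*-h).
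\end{equation}

\emph{From a profile to phases.} Let $t^*+\theta_j$ be the last release of fast task $j$ at or before $t^*$. For $x\in[0,H]$, let $i=\lceil f_j(x-\theta_j)\rceil$, so that $0\le i\le H+3$. The $i$th release after that one is at or after $t^*+x$, and at most $t^*+\theta_j+ip_j+1$. Hence
$$s_j(t^*+x)\le a_j\big(\psi(f_j(x-\theta_j))+\tfrac12\big)+u_j.$$
By~\eqref{eq:emb}, $G_\sigma(t^*+x)\ge\beta_0-F_\theta(x)-1$. This gives the lower bound in (b).

\emph{From phases to a profile.} Reduce $\theta_j$ modulo $p_j$ into $(-h-1-p_j,\,-h-1]$. Let fast task $j$ have a release at the first multiple of $\gamma_j$ at or after $t^*+\theta_j$, and number the following releases from $1$. For $x\in[-h,H]$, the first release at or after $t^*+x$ has a number $i$ with $1\le i\le h+H+2$. It lies in $t^*+\theta_j+ip_j+[0,1]$, because $(i+1)\gamma\le1$. So $i\ge\lceil f_j(x-1-\theta_j)\rceil$, and
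$$s_j(t^*+x)\ge a_j\big(\psi(f_j(x-1-\theta_j))+\tfrac12\big)-u_j.$$
By~\eqref{eq:emb}, this profile satisfies
\begin{equation}\label{eq:late}
G_\sigma(t^*+x)\le\beta_0-F_\theta(x-1)+3B\qquad(-h\le x\le H).
\end{equation}
Since $d^+\ge-A/2$, \eqref{eq:early} and~\eqref{eq:late} give the upper bound in (b).

For uniformly random phases, $\E F_\theta(x-1)=0$. So $\E G_\sigma(t)\le\beta_0+3B$ for all $t\in[0,D]$, which bounds every $\beta_\mu$. Finally, for each single $x$, some phases bring $F_\theta(x-1)$ arbitrarily close to $A/2$. With~\eqref{eq:early}, this bounds $\beta_{\MRBF}$.
\end{proof}

To bound $d^-$ from below, let $\widehat F_\theta(\xi)$ be the sum of the coefficients of $e(\xi x)$ in the Fourier series of the terms of $F_\theta$.

\begin{property}\label{prop:fourier}
Assume that each $f_j$ is an integer multiple of one of finitely many positive \emph{base frequencies}. Let $\nu$ be a probability measure on $[0,H]$ with bounded density. Assume that $\int e(\xi x)\,d\nu=0$ for every nonzero integer combination $\xi$ of at most three base frequencies. Let $\Xi$ be a set of positive integer multiples of base frequencies, whose diameter is smaller than every base frequency. Then, for all $\theta$,
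$$
\sup_{0\le x\le H}\big(-F_\theta(x)\big)\ge Z\equals\Big(\sum_{\xi\in\Xi}|\widehat F_\theta(\xi)|^2\Big)^{1/2}.
$$
\end{property}

\begin{proof}
The Fourier series converge in $L^2(\nu)$. So $\int F_\theta(x)e(-\xi x)\,d\nu=\widehat F_\theta(\xi)$ whenever $\xi$ is an integer combination of at most two base frequencies. This value is $0$ if $|\xi|$ is smaller than every base frequency. In particular $\int F_\theta\,d\nu=0$, which settles the case $Z=0$.

Otherwise let $Q(x)=Z^{-1}\sum_{\xi\in\Xi}\widehat F_\theta(\xi)e(\xi x)$. Then $\int Q\,d\nu=0$, $\int|Q|^2d\nu=1$ and $\int F_\theta\overline Q\,d\nu=Z$. The frequencies of $|Q|^2$ are differences of elements of $\Xi$, so $\int F_\theta|Q|^2d\nu=0$. It follows that $\frac12|1-Q|^2d\nu$ is a probability measure under which $F_\theta$ has mean $-Z$.
\end{proof}

\subsection{Tests Based on Request Bound Functions}

The \IBF{} test~\cite{guan} is the \MRBF{} test in which a job released at $r<t$ counts for at most $t-r$ at time $t$. Thus $\MRBF_j(t-c)\le\IBF_j(t)\le\MRBF_j(t)$, and its bound lies between $\beta_{\MRBF}$ and $\beta_{\MRBF}+c$.

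\begin{theorem}\label{thm:gap}
Fix $U_0\in(0,1)$, and consider the instances with at most $M$ interfering tasks and $U\le U_0$. In units of $c$, the worst-case pessimism is $\Theta(M)$ for the \MRBF{} and \IBF{} tests. It is $\Theta(M^{1/4})$ for Algorithm~\ref{alg} and for the bound $\sup_\mu\beta_\mu$.
\end{theorem}

\begin{proof}
Property~\ref{prop:strip} gives $\beta\le(1-U)D\le\beta_{\MRBF}+S$. With Theorem~\ref{thm:main}, this proves the upper bounds.

For the lower bounds, we take patterns with $B=1$ and $H=1$, stretch them to a fixed load $u\le U_0/2$, and apply Property~\ref{prop:embed}. First take $K$ sawteeth of frequency $1$. Then $d^-\ge0$, since $F_\theta$ has mean zero. We get $M=O(K)$ and $\beta-\beta_{\MRBF}\ge K/2-4$.

Next take the frequencies $K,K+1,\dots,2K-1$. Use them both as base frequencies and as $\Xi$, with $\nu$ uniform. All higher harmonics are at least $2K$, so $|\widehat F_\theta(\xi)|=1/(2\pi)$ on $\Xi$. Property~\ref{prop:fourier} gives $d^-\ge\sqrt K/(2\pi)$. The load before stretching is below $2K^2$. So $M=O(K^2)$, and $\beta-\beta_\mu\ge\sqrt K/(2\pi)-4$ for all $\mu$.
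\end{proof}

\subsection{Arbitrary Tests}

\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$ and $U_0\in(0,1)$, and consider tasks with at most two configurations. Unless $\mathrm{P}=\mathrm{NP}$, no pseudo-polynomial sufficient test has
\begin{itemize}
\item[(a)] pessimism at most $M^{1/4-\varepsilon}c$ on all instances with $U\le U_0$, even if $\tau_1,\dots,\tau_M$ are known to be schedulable with deadlines equal to separations; or
\item[(b)] pessimism at most $M^{1/2-\varepsilon}c$ on all instances with $U<1$.
\end{itemize}
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Partition}~\cite{GJ}. We are given $3R$ integers $b_1,\dots,b_{3R}$ in $(B/4,B/2)$, of sum $n=RB$. We must decide whether they split into $R$ groups of sum $B$. The problem is NP-hard with the numbers written in unary, and we may assume that $n$ is large.

\emph{The pattern.} Let $y=n^\kappa$, for an integer constant $\kappa$ chosen below. In this proof the exponents written $O(1)$ do not depend on $\kappa$. Put $P=4n^{13}$ and $P'=4Py^2$. The base frequencies are
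$$
\varphi_{h,i}=\frac{P'+h}{P+i}\qquad(0\le h<y^2,\quad 0\le i<n^{10}).
$$
They are distinct, because $i<i'$ implies $\varphi_{h,i}/\varphi_{h',i'}>(1+\frac1{2P})/(1+\frac1{4P})>1$. The ratio of any two is less than $(1+\frac1{4P})(1+\frac1{4n^3})<1+n^{-3}$.

For each pair $(h,i)$, the pattern contains a \emph{copy} of the instance, made of:
\begin{itemize}
\item $3R$ \emph{items} of weights $b_1,\dots,b_{3R}$ and frequency $\varphi_{h,i}$;
\item $P+i-1$ \emph{fillers} of weight $B$ and frequency $R\varphi_{h,i}$.
\end{itemize}
The horizon is $H=(\sum_i(P+i))^3=n^{O(1)}$. There are $K\le n^{O(1)}y^2$ sawteeth. The load is $B\Lambda$, where $\Lambda=\sum_hq_h\le n^{O(1)}y^4$ and $q_h=n^{10}R(P'+h)$.

\emph{If there is a partition, then $d^+\le n^2y$.} Hermite's identity gives $\sum_{r=0}^{q-1}\psi(z-r/q)=\psi(qz)$. So $q$ sawteeth of equal weight and equal frequency can be phased to form a single sawtooth of that weight, with $q$ times the frequency and any phase we wish.

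In copy $(h,i)$, give a common phase to the items of each group of the partition. This yields $R$ sawteeth of weight $B$, which we merge into one of frequency $R\varphi_{h,i}$. Merge it with the fillers into one of frequency $R(P'+h)$. Then merge the $n^{10}$ copies that share the same $h$. We obtain
$$F(x)=B\sum_{h<y^2}\psi\big(q_h(x-\theta_h)\big),$$
with free phases $\theta_h$. Choose them independently and uniformly in $[0,1]$. By Hoeffding's inequality, $F(x)<-By\sqrt{\ln\Lambda}$ has probability at most $\Lambda^{-2}$ for each $x$. So some choice avoids this event at all $\Lambda$ multiples of $1/\Lambda$ in $[0,1)$. The function $F$ has period $1$, and it decreases by at most $B$ over an interval of length $1/\Lambda$. Hence $d^+\le B(1+y\sqrt{\ln\Lambda})\le n^2y$ for large $n$.

\emph{If there is no partition, then $d^-\ge n^3y/4$.} Fix any phases $\theta$. The items of one copy sum to $\Phi(\varphi_{h,i}x)$, where $\Phi(z)=\sum_rb_r\psi(z-\vartheta_r)$ for some numbers $\vartheta_r$. The difference $\Phi(z+1/R)-\Phi(z)$ is the weight of the items with $\vartheta_r\in[z,z+1/R)$ modulo $1$, minus $B$. For each $z$, this integer is nonzero at one of the $R$ points $z,z+1/R,\dots$, since otherwise we would have a partition. By Parseval's identity,
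$$
\frac1n\le\frac1R\le\int_0^1\big(\Phi(z+1/R)-\Phi(z)\big)^2dz\le8\sum_{m\ge1,\ R\nmid m}|\widehat\Phi(m)|^2.
$$
As $|\widehat\Phi(m)|\le n/(2\pi m)$, the terms with $m>n^3$ sum to less than $1/(16n)$. The other terms therefore sum to at least $1/(16n)$. Add this over the $n^{10}y^2$ copies. For some $m\le n^3$ that is not a multiple of $R$,
$$
\sum_{h,i}|\widehat\Phi_{h,i}(m)|^2\ge\frac{n^{10}y^2}{16n^4}=\Big(\frac{n^3y}{4}\Big)^2.
$$

Let $\Xi=\{m\varphi_{h,i}\}$. By the bound on the ratios, its diameter is smaller than every base frequency. For the same reason, $m\varphi_{h,i}=m'\varphi_{h',i'}$ with $m'$ an integer forces $m'=m$, and then $(h',i')=(h,i)$. So other copies contribute nothing at frequency $m\varphi_{h,i}$. Neither do the fillers of copy $(h,i)$, since $R\nmid m$. Thus $\widehat F_\theta(m\varphi_{h,i})=\widehat\Phi_{h,i}(m)$.

Let $\nu$ be the law of a sum of independent variables, one for each triple $(i,i',i'')$, uniform on $[0,(P+i)(P+i')(P+i'')]$. It is supported on $[0,H]$. An integer combination of three base frequencies becomes an integer when multiplied by one of these lengths. If the combination is nonzero, the corresponding factor of $\int e(\xi x)\,d\nu$ vanishes. Property~\ref{prop:fourier} now gives the claim.

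\emph{The tasks.} Stretch the pattern to load $u$ and apply Property~\ref{prop:embed}. This gives $M\le K+(1-u)(H\Lambda/u+1)$ tasks. For (a), take a constant $u\le\min\{U_0/2,1/6\}$, so that $M\le n^{O(1)}y^4$. For (b), take $u=1-1/(H\Lambda)$, so that $M\le K+3\le n^{O(1)}y^2$. Choose $\kappa$ so large that $M^{1/4-\varepsilon}\le y$ in case (a), and $M^{1/2-\varepsilon}\le y$ in case (b).

All parameters are polynomially bounded in $n$, so the supposed test runs in time polynomial in $n$. Its pessimism is at most $yc\le2ny$. If there is a partition, it returns at most $\beta_0+n^2y+3n$. If there is none, it returns at least $\beta_0+n^3y/4-1-2ny$, which is greater for large $n$. The test would therefore decide \textsc{3-Partition}.
\end{proof}

\section{Open Questions and Conclusion}
For \ncgmf{} tasks of bounded utilization, averaging the request bound functions over time gives a polynomial \ftp{} test. It reduces the worst-case pessimism from the order of $M$ largest jobs to the order of $M^{1/4}$. Unless $\mathrm{P}=\mathrm{NP}$, pseudo-polynomial time does not allow a smaller exponent. Several questions remain.

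\begin{itemize}
\item Our bounds are asymptotic, and the constants of Section~\ref{sect:pessimism} are large. They affect the guarantee but not the algorithm. We have not measured the gain over the \MRBF{} test on practical task sets.
\item In Theorem~\ref{thm:hard}(b), the interfering tasks are not required to meet constrained deadlines themselves. With this requirement and with $U$ close to $1$, we only know that the exponent lies between $1/4$ and $1/2$.
\item We assumed that the task under analysis has constrained deadlines. With arbitrary deadlines its own earlier jobs interfere too, and $\beta$ no longer captures the exact condition.
\item Theorem~\ref{thm:pess} uses the task model only through the two linear bounds of Property~\ref{prop:strip}. For digraph tasks, the distance between such bounds can be much more than one job. It would be useful to know which graphs still allow a guarantee in terms of the largest job.
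\end{itemize}

\end{document}
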